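# One Pattern Determines a Substationary Point Process: The Sharp Mixing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when a substationary spatial point process can be recovered from one pattern if its subspace of invariance is unknown. It is enough that each event become asymptotically independent of a ball of radius $cu$ at distance $u\to\infty$, for a fixed $c>0$. Under this condition, one estimator is consistent for the entire distribution of every substationary process, without knowledge of the subspace or its dimension. If the dimension is given, the subspace is estimated with error $o_P(1/z)$ in a window of radius $z$. No mixing rate, moment condition or smoothness is required. The result covers all strongly mixing processes in the sense of Zhang and Mateu and all tail-trivial processes. The threshold is sharp in every dimension: if $cu$ is replaced by any radius $o(u)$, then neither the subspace, nor the intensity, nor the distribution can be estimated, even from the pattern on the whole space.

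## 1 Introduction

The aim of this article is to decide whether substationarity can replace stationarity as a basis for inference from a single point pattern. A spatial point process (SPP) on $\mathbb R^d$ is substationary if its distribution $P$ is invariant under the shifts in a nonzero linear subspace. Let $\mathcal L$ be the largest such subspace. Across $\mathcal L$, both the intensity and the interaction may vary arbitrarily. If $\mathcal L$ is known and acts ergodically, averaging along $\mathcal L$ recovers $P$. In practice, $\mathcal L$ must be found from the same pattern.

The concept is due to Zhang and Mateu [18], who were led to it by wildfire data. For a known $\mathcal L$, they prove consistency of a kernel estimator of the intensity, assuming a polynomial mixing rate and a bounded fourth-order intensity. They also propose an estimator of $\mathcal L$ for a given dimension and support it by simulation. They do not show that $\mathcal L$ can be recovered. The ergodic theorem does not settle this, because uncountably many subspaces are searched and the data may select an exceptional one.

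The difficulty of separating inhomogeneity from clustering in one pattern goes back to Bartlett [2]. The usual remedies are intensity-reweighted stationarity [1] and observed covariates [8, 9]. The closest work on unknown symmetries is by Christie and Aston [4, 5], who treat regression functions with independent observations. Estimation of an unknown period [10] is another related problem. These works rely on independent data or on a model for particular moments. We know of no result that recovers an unknown subspace of invariance and the full distribution from one dependent realization.

We assume only that each event becomes asymptotically independent of the pattern in the ball $B(x,c|x|)$ as $|x|\to\infty$, where $c\in(0,1)$ is fixed. The pattern is observed in a ball of radius $z\to\infty$. We prove the following.

1. One estimator of $P$ is consistent for all such substationary processes, whatever $\mathcal L$ and its dimension are (Theorem 4).
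2. Given $\dim\mathcal L$, there is an estimator with $z\|\hat{\mathcal L}_z-\mathcal L\|\to0$ in probability (Theorem 3). This holds even if the intensity is constant and only the interaction is nonstationary.
3. No consistent estimator of $P$ or $\mathcal L$ exists if $c$ is allowed to tend to zero with $|x|$, however slowly (Theorem 5).
4. The rate in the second statement cannot be improved, and the dimension cannot be estimated consistently (Theorem 6).

Without a mixing rate, a union bound over subspaces is not available. Instead, distant parts of the pattern vote for subspaces. Mixing prevents distant votes from agreeing with a random false candidate. The main step is to ensure that the true subspace keeps a fixed share of the votes, however many imitations there are. We do this with recursively defined weights. The recursion is modeled on the iteration of Rubio de Francia [17] in harmonic analysis. Searching through a countable list of hypotheses, and the diagonal construction in Theorem 6, are familiar devices in universal testing; see [6].

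Section 2 fixes notation and the mixing condition. Section 3 shows how the true subspace differs from false ones. Section 4 constructs the estimators. Section 5 contains the negative results, and Section 6 a discussion.

## 2 Spatial Point Processes

Let $d\ge2$, and let $\Omega$ be the space of locally finite counting measures on $\mathbb R^d$ with the vague topology. An SPP $\mathcal N$ is the identity map on $(\Omega,P)$. Write $T_x\omega=\omega(\cdot+x)$ and $Pf=\int f\,dP$. Let $\mathcal F_A$ be the $\sigma$-field generated by the pattern in $A$. Balls $B(x,t)$ are closed, and $B_t=B(0,t)$.

An estimator is a family of $\mathcal F_{B_z}$-measurable maps. It is consistent at $P$ if it converges in probability to its target as $z\to\infty$. Distributions on $\Omega$ carry the topology of weak convergence. We use balls as windows because windows dilated along $\mathcal L$, as in [18], reveal $\mathcal L$ by their shape.

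**Definition 1.** The *intrinsic subspace* $\mathcal L$ of $P$ is the largest linear subspace contained in the closed group $H=\{x:P\circ T_x^{-1}=P\}$. Its dimension is denoted by $r$. We call $P$ *substationary* if $r\ge1$.

This is the intrinsic strong substationarity of [18]. By the structure of closed subgroups of $\mathbb R^d$, the group $H\cap\mathcal L^\perp$ is discrete.

**Definition 2.** Let $0<c<1$. We call $P$ *$c$-mixing* if, for every event $\mathcal E$,
$$\sup_{\mathcal E'\in\mathcal F_{B(x,c|x|)}}|P(\mathcal E\cap\mathcal E')-P(\mathcal E)P(\mathcal E')|\longrightarrow0\qquad\text{as }|x|\to\infty.\tag{1}$$
The class of $c$-mixing substationary distributions is denoted by $\mathscr P_c$.

By approximation, it suffices to check (1) for events $\mathcal E$ that depend on a bounded region. By integrating over level sets, the indicator of $\mathcal E'$ may be replaced by any $\mathcal F_{B(x,c|x|)}$-measurable variable with values in $[0,1]$. If $P\in\mathscr P_c$, the shifts in $\mathcal L$ are mixing in the ergodic-theoretic sense, and hence ergodic.

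*Example 1.* Let $\alpha(A_1,A_2)$ be the supremum of $|P(\mathcal E_1\cap\mathcal E_2)-P(\mathcal E_1)P(\mathcal E_2)|$ over $\mathcal E_i\in\mathcal F_{A_i}$. Strong mixing in [18] means that, for all $u,v>0$, this coefficient tends to zero as $z\to\infty$, uniformly over sets of diameter at most $zv$ at distance at least $zu$. It implies (1) for every $c$.

Triviality of the tail field $\bigcap_t\mathcal F_{\mathbb R^d\setminus B_t}$ also implies (1) for every $c$, by reverse martingale convergence. This covers Poisson processes, extremal Gibbs processes [7], and determinantal processes with self-adjoint kernels [3, 14, 16]. The single choice $c=1/2$ therefore serves all of these cases.

We need a countable family of test functions. Consider
$$\omega\mapsto\int\chi(x)\exp\Big(-\int\varphi\,d(T_x\omega)\Big)dx .$$
Here $\chi$ runs through a sequence of smooth probability densities on $B_1$ with supports shrinking to $0$. The function $\varphi$ runs through a countable set of nonnegative continuous functions with compact support. We take this set closed under positive rational multiples, and containing a uniformly dense subset of those supported in $B_n$, for every $n$.

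After multiplication by positive constants, we obtain continuous functions $f_1,f_2,\ldots:\Omega\to[0,1]$. Each depends on a bounded region, and each map $x\mapsto f_i(T_x\omega)$ is 1-Lipschitz. If $Q_nf_i\to Qf_i$ for all $i$, then $Q_n\to Q$ weakly. Indeed, small multiples of a function $\varphi\ge1_{B_{t+1}}$ show that the counts in $B_t$ are tight, and every limit point has the Laplace functional of $Q$.

Let $G_q$ be the set of $q$-dimensional linear subspaces, and let $\pi_K$ be the orthogonal projection onto $K$. We use the metric
$$\|K-K'\|=\|\pi_K-\pi_{K'}\|=\max\{\operatorname{dist}(v,K):v\in K',\ |v|=1\}.$$
Under the invariant probability measure $\gamma$ on $G_q$, a ball of radius $\delta\le1$ has measure comparable to $\delta^D$, where $D=q(d-q)$. Rotating through the principal angles gives an orthogonal map $O$ with $OK'=K$ and $\|O-I\|\le\sqrt2\|K-K'\|$.

For a test function $f$, let $\bar f(x,K,t)$ be the mean of $f(T_{x+h}\mathcal N)$ over $h\in K\cap B_t$. Then
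$$\begin{aligned}|\bar f(x,K,t)-\bar f(x',K',t)|&\le|x-x'|+\sqrt2\,t\|K-K'\|,\\ |\bar f(x+v,K,t)-\bar f(x,K,t)|&\le d|v|/t\qquad(v\in K).\end{aligned}\tag{2}$$

We use Wiener's ergodic theorem [11, Theorem 10.14]. For an ergodic action of $\mathcal L$ and an integrable $g$, it states that the means of $g(T_h\mathcal N)$ over increasing bounded convex subsets of $\mathcal L$, with inradii tending to infinity, converge almost surely to $Pg$.

Apply this to dilates of boxes with a vertex at the origin. Inclusion–exclusion gives convergence over the dilates of every rational box. Since $f$ is bounded, approximation by boxes gives convergence over the dilates of $\mathcal L\cap B(v,\varepsilon)$, uniformly in unit vectors $v\in\mathcal L$. Thus, for $P\in\mathscr P_c$ and $\varepsilon>0$, almost surely
$$\bar f(y+h,\mathcal L,\varepsilon|h|)\longrightarrow P(f\circ T_y)\qquad(h\in\mathcal L,\ |h|\to\infty).\tag{3}$$
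By (2), the convergence is uniform for $y$ in bounded sets.

## 3 Substationarity

This section finds observable properties that distinguish $\mathcal L$. The first is that the pattern has one appearance along $\mathcal L$ and a different appearance along the wall of a thin cylinder around it. Fix $c\in(0,1)$ and $1\le q\le d-1$. We do not assume $q=r$.

**Definition 3.** A *template* consists of an integer $n\ge1$, a vector $m\in\mathbb Q^n$, rationals $0<\varepsilon\le c/2$ and $0<b\le1$, and an integer $a\ge1$ such that $f_1,\ldots,f_n$ are $\mathcal F_{B_a}$-measurable. Put
$$M(x,K,t)=\max_{i\le n}|\bar f_i(x,K,t)-m_i|.$$
For $K\in G_q$ and $a\le t\le\infty$, the *defect* is
$$\Delta_t(x,K)=\sup\max\big\{0,\ M(x+h,K,\varepsilon|h|)-\varepsilon,\ 6\varepsilon-M(x+h+y,K,\varepsilon|h|)\big\},$$
where the supremum is over $h\in K$ with $a\le|h|\le t$ and $y\in K^\perp$ with $|y|=b$. Let
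$$\mathcal G_t=\{K\in G_q:\Delta_t(0,K)=0\}.$$

There are countably many templates. For finite $t$, the defect is $\mathcal F_{B(x,4t)}$-measurable. It evaluates test functions only at points within $3t$ of $x$, so the map $O$ gives
$$|\Delta_t(x,K)-\Delta_t(x',K')|\le|x-x'|+5t\|K-K'\|.\tag{4}$$
The sets $\mathcal G_t$ are therefore compact, and they decrease to $\mathcal G_\infty$.

**Lemma 1.** *For every pattern, if $\Delta_t(x,K)\le\varepsilon$ and $\Delta_t(x,K')\le\varepsilon$ with $t<\infty$, then $\|K-K'\|<b/t$ or $\|K-K'\|>b/(2a)$. Consequently,*
$$\#\mathcal G_\infty\le C,\qquad\gamma\{K:\Delta_t(x,K)\le\varepsilon\}\le Ct^{-D},\tag{5}$$
*where $C$ depends only on $d$ and the template.*

**Proof:** Suppose that $\phi=\|K-K'\|$ lies in $[b/t,b/(2a)]$. In particular, $\phi\le1/2$. Choose $h'\in K'$ with $|h'|=b/\phi$ and $\operatorname{dist}(h',K)=b$. Write $h'=h+y$ with $h\in K$ and $y\in K^\perp$. Then $|y|=b$, and both $|h'|$ and $|h|=\sqrt{1-\phi^2}\,|h'|$ lie in $[a,t]$.

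The map $v\mapsto\sqrt{1-\phi^2}\,Ov$ carries the uniform distribution on $K'\cap B_{\varepsilon|h'|}$ to that on $K\cap B_{\varepsilon|h|}$. It moves each point by at most $(\sqrt2\phi+\phi^2)\varepsilon b/\phi\le2\varepsilon$. Hence
$$5\varepsilon\le M(x+h+y,K,\varepsilon|h|)\le M(x+h',K',\varepsilon|h'|)+2\varepsilon\le4\varepsilon,$$
a contradiction. For (5), cover $G_q$ by finitely many sets of diameter at most $b/(2a)$. ◇

**Lemma 2.** *Let $P\in\mathscr P_c$ and $q=r$. For every $\eta>0$ there is a template with $b\le\eta$ and $P(\mathcal L\in\mathcal G_\infty)\ge1-\eta$.*

**Proof:** Choose a rational $b\le\min(\eta,1)$ smaller than the norm of every nonzero element of $H\cap\mathcal L^\perp$. For each $y\in\mathcal L^\perp$ with $|y|=b$, some test function has $P(f_i\circ T_y)\ne Pf_i$. By compactness, there are $n$ and a rational $0<\varepsilon\le c/2$ such that
$$\max_{i\le n}|P(f_i\circ T_y)-Pf_i|\ge8\varepsilon$$
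for all these $y$. Choose rationals $m_i$ within $\varepsilon/2$ of $Pf_i$. By (3), $P\{\Delta_\infty(0,\mathcal L)=0\}\to1$ as $a\to\infty$. ◇

**Lemma 3.** *Let $P\in\mathscr P_c$. For every template and every fixed $K\in G_q$ that does not contain $\mathcal L$, we have $P(K\in\mathcal G_\infty)=0$.*

**Proof:** Suppose that $\mathcal E=\{K\in\mathcal G_\infty\}$ has positive probability. Choose $e\in\mathcal L$ such that $y=\pi_{K^\perp}e$ has norm $b$. For large $h\in K$, the event
$$\mathcal E_h=\{M(h,K,\varepsilon|h|)\le\varepsilon,\ M(h+y,K,\varepsilon|h|)\ge6\varepsilon\}$$
contains $\mathcal E$ and belongs to $\mathcal F_{B(h,c|h|)}$. By (1), $P(\mathcal E)=P(\mathcal E)P(\mathcal E_h)+o(1)$, so $P(\mathcal E_h)\to1$.

Since $e-y\in K$, (2) now gives $P\{M(h+e,K,\varepsilon|h|)\ge5\varepsilon\}\to1$. But $e\in\mathcal L$, so this variable has the distribution of $M(h,K,\varepsilon|h|)$, which is at most $\varepsilon$ with probability tending to one. ◇

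Lemma 3 does not exclude false subspaces that depend on the pattern. To reject these, we construct a score. Fix a template and an integer $\ell\ge8/c$, and define
$$t_j=a\ell^{2j},\qquad\Gamma_j(K)=\{y:t_j/\ell\le|y|\le t_j,\ \operatorname{dist}(y,K)\le1\}.$$
Starting from $V_0\equiv1$, define weights for $j\ge1$ by
$$\begin{aligned}g_j(y,K)&=V_{j-1}(y)\,1\{\Delta_{t_{j-1}}(y,K)\le\varepsilon\},\\ V_j(x)&=V_{j-1}(x)+t_j^{D-q}\int_{G_q}\int_{x+\Gamma_j(K)}g_j(y,K)\,dy\,\gamma(dK).\end{aligned}\tag{6}$$
Thus each location sends its weight along the subspaces that fit the template there. The weights commute with shifts of the pattern. By induction, $V_j(x)$ is bounded and $\mathcal F_{B(x,4t_j)}$-measurable.

Put $W_j(x)=\int_{B(x,\varepsilon/2)}V_j$, and define measures on $G_q$ by
$$\mu_j(dK)=t_j^{D-q}\Big(\int_{B_{\varepsilon/2}}\int_{x+\Gamma_j(K)}g_j(y,K)\,dy\,dx\Big)\gamma(dK),\qquad\Pi_j=\frac{\mu_j}{W_j(0)}.$$
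Since $\mu_j(G_q)=W_j(0)-W_{j-1}(0)$, the mass of $\Pi_j$ is at most one. Write $\Pi_j(K,\delta)$ for the mass of the closed ball of radius $\delta$ around $K$. The *score* of $K$ is
$$\Sigma_J(K)=\frac1J\sum_{j=1}^J\Pi_j(K,1/t_j).$$
It is $\mathcal F_{B_{5t_J}}$-measurable.

The idea behind (6) is the following. If many imitations of $\mathcal L$ send weight to the origin, then by invariance they also send weight to other points of $\mathcal L$. Those points use it to vote for $\mathcal L$ at the next scale. As total weight grows only polynomially in $t_j$, the true subspace can be heavily outvoted at only a small fraction of the scales.

**Theorem 1.** *Let $P\in\mathscr P_c$ and $q=r$. There is $p>0$, depending only on $d$, the template and $\ell$, such that for every $J\ge1$,*
$$P\{\mathcal L\in\mathcal G_\infty,\ \Sigma_J(\mathcal L)<p\}\le68/\ell.$$

**Proof:** Constants in this proof depend only on $d$, the template and $\ell$.

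*Growth of the weights.* We have $|\Gamma_j(K)|\le Ct_j^q$ and $t_j=\ell^2t_{j-1}$. Fubini's theorem and (5) give
$$\int_{B_t}V_j\le(1+C)\int_{B_{t+t_j}}V_{j-1}\qquad(t>0).$$
Iterating, $W_J(0)\le(1+C)^J|B_{1+2t_J}|$. Hence, for every pattern,
$$\sum_{j=1}^J\log\frac{W_j(0)}{W_{j-1}(0)}\le C_0J.$$
The terms are nonnegative. For all but at most $J/4$ of the indices $j\le J$, we therefore have
$$W_{j-1}(0)/W_j(0)\ge e^{-4C_0}.\tag{7}$$

*Votes from $\mathcal L$.* Fix $j$. For $h\in\mathcal L$, put
$$U(h)=W_{j-1}(h)\,1\{\Delta_\infty(h,\mathcal L)=0\},\qquad\mathcal R=\{h\in\mathcal L:2t_j/\ell\le|h|\le t_j/2\}.$$
Let $\|K-\mathcal L\|\le\varepsilon/(10t_j)$, $x\in B_{\varepsilon/2}$, $h\in\mathcal R$ and $y\in B(h,\varepsilon/2)$. Then $y\in x+\Gamma_j(K)$. If also $\Delta_\infty(h,\mathcal L)=0$, then (4) gives $\Delta_{t_{j-1}}(y,K)\le\varepsilon$, so $g_j(y,K)=V_{j-1}(y)$.

Each $y$ belongs to $B(h,\varepsilon/2)$ for a set of $h\in\mathcal L$ of bounded measure. The subspaces $K$ under consideration have $\gamma$-measure of order $t_j^{-D}$. Therefore
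$$\Pi_j(\mathcal L,1/t_j)\ge\frac{c_1}{t_j^r\,W_j(0)}\int_{\mathcal R}U(h)\,dh\tag{8}$$
for some $c_1>0$.

*Comparison with the origin.* Let $S=\mathcal L\cap B_{t_j/4}$, with $r$-dimensional volume $|S|$, and let $I=\int_SU$. For $x\in S$, the set $x+\mathcal R$ contains $S\setminus B(x,2t_j/\ell)$.

The mean over $x\in S$ of $\int_{S\cap B(x,2t_j/\ell)}U$ is at most $(8/\ell)^rI$. This integral thus exceeds $I/2$ on a fraction at most $16/\ell$ of $S$. Also, $U(x)>\ell I/|S|$ on a fraction at most $1/\ell$ of $S$. At every other $x\in S$,
$$\int_{x+\mathcal R}U\ge\frac I2\ge\frac{|S|}{2\ell}U(x).$$
The field $U$ is stationary on $\mathcal L$. It follows that
$$\int_{\mathcal R}U\ge\frac{|S|}{2\ell}U(0)\tag{9}$$
with probability at least $1-17/\ell$.

By Markov's inequality, with probability at least $1-68/\ell$, (9) fails for at most $J/4$ indices $j\le J$. Then (7) and (9) both hold for at least $J/2$ indices. If $\mathcal L\in\mathcal G_\infty$, we have $U(0)=W_{j-1}(0)$, and (8) gives $\Pi_j(\mathcal L,1/t_j)\ge c_2e^{-4C_0}$ at these indices, with $c_2>0$. Take $p=c_2e^{-4C_0}/2$. ◇

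In contrast, all false candidates lose their share of the votes.

**Theorem 2.** *Let $P\in\mathscr P_c$, fix $q$, a template and $\ell$, and put $\mathcal G^*=\{K\in\mathcal G_\infty:\mathcal L\not\subseteq K\}$. With an empty maximum equal to zero,*
$$\mathrm E\max_{K\in\mathcal G^*}\Pi_j(K,2/t_j)\longrightarrow0\qquad(j\to\infty).$$

**Proof:** The measure $\nu=\mathrm E\,\#(\mathcal G^*\cap\cdot)$ is finite by Lemma 1 and has no atoms by Lemma 3.

In the definition of $\mu_j$, the variable $y$ lies in the shell $(\ell-1)t_{j-1}\le|y|\le t_j+1$. Partition this shell into sets of diameter at most $t_{j-1}$, with the number of sets bounded in $j$. Choose a point $x_{ji}$ in the $i$th set, and let $\mu_{ji}$ be the contribution of that set to $\mu_j$. This measure depends only on the pattern in
$$B(x_{ji},5t_{j-1})\subseteq B(x_{ji},c|x_{ji}|).$$
Put $\tilde\mu_{ji}=\mu_{ji}/\mu_{ji}(G_q)$, with $0/0=0$. Since $\mu_{ji}(G_q)\le W_j(0)$, we have $\Pi_j\le\sum_i\tilde\mu_{ji}$.

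Fix $\eta>0$. Cover $G_q$ by the $\eta$-balls $\mathcal U_l$ centered at a maximal $\eta$-separated set. The concentric $2\eta$-balls $\mathcal U_l^+$ have overlap bounded in terms of $d$. Once $2/t_j\le\eta$,
$$\max_{K\in\mathcal G^*}\Pi_j(K,2/t_j)\le\sum_{i,l}1\{\mathcal G^*\cap\mathcal U_l\ne\emptyset\}\,\tilde\mu_{ji}(\mathcal U_l^+).$$
The finitely many events on the right do not depend on $j$, and $\min_i|x_{ji}|\to\infty$. By (1), the expectation of the right side is
$$\sum_{i,l}P(\mathcal G^*\cap\mathcal U_l\ne\emptyset)\,\mathrm E\tilde\mu_{ji}(\mathcal U_l^+)+o(1)\le C\max_l\nu(\mathcal U_l)+o(1),$$
where $C$ does not depend on $\eta$. Since $\nu$ is a finite atomless measure on a compact metric space, $\max_l\nu(\mathcal U_l)\to0$ as $\eta\to0$. ◇

## 4 Estimation

We begin with a pilot estimator for each dimension $q\le d-1$. Number all triples consisting of a template, an integer $\ell\ge8/c$ and a rational $p>0$. Given a triple, let $J$ be the largest integer with $5t_J\le z$. The triple *accepts* $K\in G_q$ if
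$$J\ge1,\qquad K\in\mathcal G_{z/4},\qquad\Sigma_J(K)\ge p.$$
This decision uses only the pattern in $B_z$.

Let $k_z$ be the number of the first triple that accepts a subspace, and let $\tilde{\mathcal L}_z$ be a subspace that it accepts. If there is none, put $k_z=\infty$ and use a fixed subspace. The accepted sets are compact because $\Sigma_J$ is upper semicontinuous. A Borel set with compact sections has a Borel projection and a Borel selector [12, Theorem 18.18], so these choices, and the maximizer below, can be made measurable.

**Lemma 4.** *Let $P\in\mathscr P_c$.*

*(i) For each fixed triple, with probability tending to one, every accepted subspace is within $4/z$ of an element of $G_q$ that contains $\mathcal L$. In particular, $k_z\to\infty$ in probability if $q<r$.*

*(ii) If $q=r$, then $\lim_{k\to\infty}\limsup_{z\to\infty}P(k_z>k)=0$ and $P\{\|\tilde{\mathcal L}_z-\mathcal L\|\le4/z\}\to1$.*

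**Proof:** (i) The compact sets $\mathcal G_{z/4}$ decrease to $\mathcal G_\infty$. For each pattern and all large $z$, every $K\in\mathcal G_{z/4}$ is thus within $b/(2a)$ of some $K^*\in\mathcal G_\infty$. Lemma 1 improves this distance to $4/z$, which is at most $1/t_j$ for $j\le J$. If $K^*$ does not contain $\mathcal L$, then
$$\Sigma_J(K)\le\frac1J\sum_{j\le J}\max_{K'\in\mathcal G^*}\Pi_j(K',2/t_j).$$
The right side tends to zero in mean by Theorem 2. With probability tending to one, no such $K$ is accepted.

(ii) Let $\eta>0$. Take the template from Lemma 2, an integer $\ell\ge\max(8/c,68/\eta)$, and a positive rational $p$ below the constant of Theorem 1. For all large $z$, this triple accepts $\mathcal L$ with probability at least $1-2\eta$. This proves the first assertion. The second follows by applying (i) to this triple and the finitely many before it. ◇

The pilot locates $\mathcal L$ to within a bounded distance throughout the window. A second step makes this distance tend to zero.

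**Theorem 3.** *For every $c\in(0,1)$ and $1\le r\le d-1$, there is an estimator $\hat{\mathcal L}_z$ such that*
$$z\,\|\hat{\mathcal L}_z-\mathcal L\|\longrightarrow0\quad\text{in probability}$$
*for every $P\in\mathscr P_c$ whose intrinsic subspace has dimension $r$.*

**Proof:** Take $q=r$. Number the templates by $l=1,2,\ldots$, and put
$$\Psi_z(K)=\sum_l2^{-l}\,1\{a_l\le z/4,\ K\in\mathcal G^{(l)}_{z/4}\}.$$
This function is upper semicontinuous. Let $\hat{\mathcal L}_z$ maximize it over $\|K-\tilde{\mathcal L}_z\|\le4/z$. By Lemma 4, we may work on the event $\|\tilde{\mathcal L}_z-\mathcal L\|\le4/z$. There $\Psi_z(\hat{\mathcal L}_z)\ge\Psi_z(\mathcal L)$ and $\|\hat{\mathcal L}_z-\mathcal L\|\le8/z$.

Fix $l$ and a pattern with $\mathcal L\in\mathcal G_\infty^{(l)}$. If $l'\le l+1$ and $\mathcal L\notin\mathcal G_\infty^{(l')}$, then $\mathcal G_{z/4}^{(l')}$ eventually misses a fixed neighborhood of $\mathcal L$. For large $z$, the relation $\hat{\mathcal L}_z\notin\mathcal G_{z/4}^{(l)}$ would therefore imply
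$$\Psi_z(\hat{\mathcal L}_z)\le\Psi_z(\mathcal L)-2^{-l}+2^{-l-1},$$
which is impossible. So $\hat{\mathcal L}_z\in\mathcal G_{z/4}^{(l)}$, and Lemma 1 gives $z\|\hat{\mathcal L}_z-\mathcal L\|\le4b_l$ for large $z$. Choosing $l$ by Lemma 2, we obtain
$$\limsup_{z\to\infty}P\{z\|\hat{\mathcal L}_z-\mathcal L\|>4\eta\}\le\eta$$
for every $\eta>0$. ◇

This accuracy justifies substituting the estimated subspace in the kernel estimator of [18]. Let $w\ge0$ be Lipschitz with compact support, and let $w(|\cdot|)$ integrate to one on $\mathbb R^{d-r}$. For a bandwidth $\beta$, that estimator is
$$\hat\lambda_{\beta,K}(x)=\frac{\int_{B_z}w(|\pi_{K^\perp}(y-x)|/\beta)\,\mathcal N(dy)}{\int_{B_z}w(|\pi_{K^\perp}(y-x)|/\beta)\,dy}.$$

**Corollary 1.** *In the setting of Theorem 3, suppose that $P$ has a continuous intensity $\lambda$. For fixed $x$ and $\beta$, $\hat\lambda_{\beta,\hat{\mathcal L}_z}(x)-\hat\lambda_{\beta,\mathcal L}(x)\to0$ in probability. If $\beta\to0$ sufficiently slowly, then $\hat\lambda_{\beta,\hat{\mathcal L}_z}(x)\to\lambda(x)$ in probability.*

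**Proof:** Replacing $\mathcal L$ by $\hat{\mathcal L}_z$ changes the argument of $w$ by $o_P(1)$, uniformly in $y\in B_z$. With probability tending to one, only points within a fixed distance of $\mathcal L$ contribute. Their number is $O_P(z^r)$, and the denominators are of order $z^r$ and differ by $o_P(z^r)$. This proves the first assertion.

By the ergodic theorem, $\hat\lambda_{\beta,\mathcal L}(x)\to\int_{\mathcal L^\perp}w(|y|)\lambda(x+\beta y)\,dy$. This limit tends to $\lambda(x)$ as $\beta\to0$. ◇

We now estimate the whole distribution without knowing $r$. The procedure may select too small a dimension. We add two checks that make this mistake harmless.

**Theorem 4.** *For every $c\in(0,1)$, there is an estimator $\hat P_z$, depending only on $c$ and $d$, such that $\hat P_z\to P$ weakly in probability for every $P\in\mathscr P_c$.*

**Proof:** *Construction.* For $q<d$ and $x\in\mathbb R^d$, apply the $q$-dimensional pilot to $T_x\mathcal N$, with mixing constant $c/2$ and window radius $z/2$. Denote the resulting subspace and triple number by $K_q(x)$ and $k_q(x)$. The distribution of $T_x\mathcal N$ belongs to $\mathscr P_{c/2}$ and has intrinsic subspace $\mathcal L$. So Lemma 4 applies at every fixed $x$, with error $8/z$.

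Let $\rho_q(x)$ be the largest integer $\rho\in[0,\sqrt z]$ for which
$$\big|\{x'\in B(x,2\rho):\|K_q(x')-K_q(x)\|>16/z\}\big|<|B_1|/2.$$
Set $K_d(x)=\mathbb R^d$, $k_d(x)=1$ and $\rho_d(x)=\lfloor\sqrt z\rfloor$. Two sets of volume less than $|B_1|/2$ cannot cover $B(x',1)$. Hence
$$\rho_q(x),\rho_q(x')\ge1,\quad|x-x'|\le\rho_q(x)\quad\Longrightarrow\quad\|K_q(x)-K_q(x')\|\le32/z.\tag{10}$$

Call $q\in\{1,\ldots,d\}$ *admissible* if

- $\rho_q(0)\ge k_q(0)$, and
- $\|\pi_{K_{q'}(0)^\perp}\pi_{K_q(0)}\|\le16/z$ for every $q'>q$ with $k_{q'}(0)\le k_q(0)$.

The dimension $d$ is admissible. Let $\hat q$ be the least admissible dimension. Define $\hat P_z$ as the mean of the point masses at $T_h(\mathcal N|_{B_z})$ over $h\in K_{\hat q}(0)\cap B_{\rho_{\hat q}(0)}$. For $z\ge16$, this uses only the pattern in $B_z$.

*The selected subspace is almost contained in $\mathcal L$.* If $r<d$, Lemma 4(ii) and Fubini's theorem give $\rho_r(0)\to\infty$ in probability, while $k_r(0)$ is bounded in probability. By Lemma 4(i), with probability tending to one, each $K_{q'}(0)$ with $q'>r$ and $k_{q'}(0)\le k_r(0)$ is within $8/z$ of a subspace containing $\mathcal L$. Thus $r$ is admissible with probability tending to one. This is trivial if $r=d$.

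For $q<r$, we have $k_q(0)\to\infty$ in probability. If such a $q$ is selected, then with probability tending to one the second check applies with $q'=r$. For every fixed $R$, it follows that with probability tending to one,
$$\hat q\le r,\qquad\rho_{\hat q}(0)\ge R,\qquad\|\pi_{\mathcal L^\perp}\pi_{K_{\hat q}(0)}\|\le24/z.\tag{11}$$

*The average along the selected subspace is correct.* Fix $q\le r$, a test function $f$, and $\delta,\eta>0$. The covariance of $f$ and $f\circ T_h$ tends to zero as $|h|\to\infty$ in $\mathcal L$. We can therefore choose $s$ so large that
$$\Phi_K(x)=|\bar f(x,K,s)-Pf|$$
satisfies $\mathrm E\Phi_K(0)\le\eta$ for every $q$-dimensional $K\subseteq\mathcal L$.

Call $x\in\mathcal L$ *regular* if the mean of $\Phi_K$ over $\mathcal L\cap B(x,t)$ is at most $2\eta$ for all these $K$ and all $t\ge R$. Apply the ergodic theorem to a finite net of subspaces and use (2). This allows us to choose $R\ge\max(1,4ds/\delta)$ such that the origin is regular with probability at least $1-\eta$.

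Let $Z$ be the stationary random set of regular points $x\in\mathcal L$ that satisfy
$$\rho_q(x)\ge R,\qquad\|\pi_{\mathcal L^\perp}\pi_{K_q(x)}\|\le24/z,\qquad|\bar f(x,K_q(x),\rho_q(x))-Pf|>\delta.$$
We claim that $P(0\in Z)\le C\eta/\delta$ for large $z$, where $C$ depends only on $d$.

Choose $x_1\in Z\cap B_{\sqrt z}$ with the largest value of $\rho_q$, and call this value $u_1$. Remove the points within $u_1$ of $x_1$, and repeat with the remaining points. The procedure ends after finitely many steps. It partitions $Z\cap B_{\sqrt z}$ into sets $Z_i\subseteq B(x_i,u_i)$ on which $\rho_q\le u_i$. The balls $B(x_i,u_i/2)$ are disjoint and lie in $B_{2\sqrt z}$, so $\sum_iu_i^r\le Cz^{r/2}$.

Fix $i$, and let $K=\pi_{\mathcal L}K_q(x_i)$. For large $z$, this is a $q$-dimensional subspace of $\mathcal L$. By (10), $\|K-K_q(x)\|\le56/z$ for all $x\in Z_i$. By (2), replacing $K_q(x)$ by $K$ changes $\bar f(x,K_q(x),\rho_q(x))$ by at most $80/\sqrt z\le\delta/4$. Replacing the integrand by its local mean $\bar f(\cdot,K,s)$ changes it by at most another $ds/R\le\delta/4$. Consequently, for $x\in Z_i$, the mean of $\Phi_K$ over $x+(K\cap B_{\rho_q(x)})$ exceeds $\delta/2$.

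These discs are parallel and lie in $B(x_i,2u_i)$. Apply the weak-type Hardy–Littlewood maximal inequality on each translate of $K$ in $\mathcal L$, and integrate over the translates. Since $x_i$ is regular,
$$|Z_i|\le\frac C\delta\int_{\mathcal L\cap B(x_i,2u_i)}\Phi_K\le\frac{C'\eta}\delta\,u_i^r.$$
Summing over $i$ and using stationarity proves the claim.

For large $z$, $\hat P_zf=\bar f(0,K_{\hat q}(0),\rho_{\hat q}(0))$. Combining the claim with (11) and summing over $q\le r$ gives
$$\limsup_{z\to\infty}P\{|\hat P_zf-Pf|>\delta\}\le d(\eta+C\eta/\delta).$$
Let $\eta\to0$. The countably many test functions determine weak convergence, so the theorem follows. ◇

## 5 Counterexamples

We first show that the radius $c|x|$ in (1) cannot be replaced by a radius of smaller order. The example is built on the Poisson process of flats, that is, affine subspaces. Poisson hyperplanes are a known example of mixing without tail triviality; see [15].

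**Theorem 5.** *Let $1\le r\le d-1$. There are distributions $P_F$, indexed by the $r$-flats $F$, with smooth bounded intensities and the following properties.*

*(i) The intrinsic subspace of $P_F$ is the direction $\mathcal L_F$ of $F$, and*
$$\alpha\big(B(x_1,v_1),B(x_2,v_2)\big)\le C\left(\frac{(1+v_1)(1+v_2)}{|x_1-x_2|}\right)^{d-r}.$$
*In particular, $P_F$ is mixing along $\mathcal L_F$ and satisfies (1) with $c|x|$ replaced by any radius $o(|x|)$.*

*(ii) Let $\vartheta(F)$ be $\mathcal L_F$, or $P_F$, or the intensity measure of $P_F$, with a metric for the corresponding topology. For every $\delta>0$ there are $\eta>0$ and a probability measure $\sigma$ on flats such that every measurable function $\hat\vartheta$ of the entire pattern satisfies*
$$\int P_F\{\operatorname{dist}(\hat\vartheta,\vartheta(F))\le\eta\}\,\sigma(dF)\le\delta.$$
*Hence no estimator of $\vartheta$ is consistent at every $P_F$.*

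**Proof:** Write flats as $K+y$ with $K\in G_r$ and $y\in K^\perp$. The measure $\Lambda=\gamma(dK)\,dy$ is translation invariant. Let $\Xi$ be a Poisson process of flats with intensity $\Lambda$. Fix a nonzero smooth even function $\psi\ge0$ supported in $[-1,1]$.

For a locally finite collection $\xi$ of flats, let $Q_\xi$ be the distribution of the Poisson SPP with intensity $\sum_{F'\in\xi}\psi(\operatorname{dist}(x,F'))$. Define
$$P_F=\mathrm E\,Q_{\Xi+\delta_F}.$$
This distribution is invariant under $\mathcal L_F$. Its intensity is a constant plus $\psi(\operatorname{dist}(x,F))$, so it is invariant under no larger subspace.

Let $v_1\le v_2$. A flat that passes within distance one of both balls has a direction $K$ with $|\pi_{K^\perp}(x_1-x_2)|\le2(1+v_2)$. Such directions have $\gamma$-measure at most $C((1+v_2)/|x_1-x_2|)^{d-r}$. For each direction, the possible offsets have volume at most $C(1+v_1)^{d-r}$.

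Deleting these flats from $\Xi$ makes the patterns in the two balls independent. The probability that anything is deleted is at most the product of the two bounds, and $\alpha$ is at most three times that probability. This proves (i).

For (ii), let $\mathcal H$ be the set of flats meeting a ball so large that $\Lambda(\mathcal H)\ge2/\delta$. Let $\sigma$ be $\Lambda$ normalized on $\mathcal H$. Mecke's formula [13, Theorem 4.1] states that
$$\mathrm E\sum_{F\in\Xi}u(F,\Xi)=\int\mathrm E\,u(F,\Xi+\delta_F)\,\Lambda(dF)$$
for measurable $u\ge0$. If $\mathcal N_0$ has conditional distribution $Q_\Xi$, it gives
$$\int_{\mathcal H}P_F\{\operatorname{dist}(\hat\vartheta,\vartheta(F))\le\eta\}\,\Lambda(dF)=\mathrm E\,\#\{F\in\Xi\cap\mathcal H:\operatorname{dist}(\hat\vartheta(\mathcal N_0),\vartheta(F))\le\eta\}.$$
Any two counted flats have parameters within $2\eta$ of each other. Since $n\le1+n(n-1)$, the right side is at most
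$$1+(\Lambda\otimes\Lambda)\{(F,F')\in\mathcal H^2:\operatorname{dist}(\vartheta(F),\vartheta(F'))\le2\eta\}.$$
Almost every pair has $\vartheta(F)\ne\vartheta(F')$. The bound is therefore at most $2$ for a small $\eta$ that does not depend on $\hat\vartheta$. Divide by $\Lambda(\mathcal H)$. The last assertion follows by bounded convergence. ◇

Together, Theorems 3–5 identify the threshold. Impose (1) with balls of radius $v(|x|)<|x|$. Consistent estimation over the resulting class is possible if $\liminf_{u\to\infty}v(u)/u>0$, and impossible if $v(u)/u\to0$.

The remaining two restrictions in Theorem 3, the given dimension and the rate, are also necessary.

**Theorem 6.** *(i) No estimator of $r$ is consistent at every tail-trivial substationary distribution.*

*(ii) Let $1\le r\le d-1$ and let $\kappa(z)\to0$. For every estimator $\hat{\mathcal L}_z$, there is a tail-trivial distribution with intrinsic dimension $r$ for which $P\{z\|\hat{\mathcal L}_z-\mathcal L\|\le\kappa(z)\}$ does not tend to one.*

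**Proof:** We use a simple criterion. Suppose that the pattern in each bounded set agrees, with probability arbitrarily close to one, with a random pattern independent of $\mathcal N$ outside some ball. Then every tail event is independent of every event in a bounded region, so the tail is trivial.

(i) Suppose that $\hat r_z$ is consistent. We construct independent stationary SPPs $\mathcal N_1,\mathcal N_2,\ldots$ with finite ranges of dependence, and radii $z_j\ge j$. At step $j$, choose $0<\lambda_j\le2^{-j}$ with $\lambda_j|B_{z_i}|\le2^{-j}/10$ for all $i<j$.

For each fixed phase $\phi$, add to $\mathcal N_1+\cdots+\mathcal N_{j-1}$ an independent Poisson SPP with intensity $\lambda_j\cos^2(x_1+\phi)$, where $x_1$ is the first coordinate. The sum is tail trivial and has $r=d-1$. Choose $z_j$ so that $\hat r_{z_j}=d-1$ with probability at least $0.9$ when $\phi$ is uniform on the circle.

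Now take a unit-rate Poisson process whose points carry independent uniform labels and uniform phases. Let $\phi_j(x)$ be the phase of the point with least label in $B(x,R_j)$. Let $\mathcal N_j$ be the Cox process with random intensity $\lambda_j\cos^2(x_1+\phi_j(x))$, set to zero where the ball is empty. It is stationary and has a finite range of dependence. Choose $R_j$ so large that, with probability at least $0.9$, one point supplies the phase throughout $B_{z_j}$.

The sum $\sum_j\mathcal N_j$ is stationary. It is tail trivial by the criterion, applied to the partial sums. The components after the $j$th put no point in $B_{z_j}$ with probability at least $0.9$. Hence $\hat r_{z_j}=d-1$ with probability at least $0.7$ for every $j$, although $r=d$.

(ii) Choose $z_j\ge j$ with $\kappa(z_j)\le4^{-j}$. Let $\xi_j$ be the convolutions of independent Gaussian white noises on $\mathbb R^r$ with one smooth even probability density supported in the unit ball. Put
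$$\xi(h)=\sum_j2^{-j}\xi_j(h/z_j).$$
Write $x=(h,y)\in\mathbb R^r\times\mathbb R^{d-r}$, and fix a unit vector $e\in\mathbb R^{d-r}$. For $\theta\in[0,1]$, let $P_\theta$ be the Cox distribution with random intensity
$$\psi\big(|y-(\theta h_1+\xi(h))e|\big).$$
It is invariant under $\mathcal L_\theta=\{(h,\theta h_1e):h\in\mathbb R^r\}$. Its mean intensity is a nonzero integrable function of $y-\theta h_1e$, so $\mathcal L_\theta$ is its intrinsic subspace. Moreover, $\|\mathcal L_\theta-\mathcal L_{\theta'}\|\ge|\theta-\theta'|/2$. To verify the tail criterion, realize the process by thinning a homogeneous Poisson process, and truncate the series for $\xi$.

On $B_{z_j}$, changing $\theta$ to $\theta'$ has the same effect as shifting the $j$th white noise by the function $u\mapsto2^jz_j(\theta'-\theta)u_11\{|u|\le2\}$. A shift changes the distribution of white noise in total variation by at most its $L^2$ norm. The distance between $P_\theta$ and $P_{\theta'}$ on $\mathcal F_{B_{z_j}}$ is thus at most $C2^jz_j|\theta-\theta'|$.

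Suppose that the probability in (ii) tends to one for every $\theta$. The set of $\theta$ for which it exceeds $3/4$ at $z_j$ then has Lebesgue measure tending to one. For large $j$, this set contains two values that differ by $5\cdot4^{-j}/z_j$. Their two success events are disjoint, so the total variation distance is at least $1/2$. It is also at most $5C2^{-j}$, a contradiction. ◇

## 6 Discussion

Under the strong mixing condition of [18], with no rate, one unknown direction of invariance suffices to recover the entire distribution of an SPP from one pattern. Inhomogeneity and interaction can then be separated without a parametric intensity or intensity-reweighted stationarity. Ergodicity is sufficient when $\mathcal L$ is known, but Theorem 5 shows that it is insufficient when $\mathcal L$ is unknown.

The estimators establish what is possible and are not designed for computation. We have not proved that the composite likelihood estimator of $\mathcal L$ in [18] is consistent. By Theorem 6, faster rates and consistent selection of the dimension need further assumptions.

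Two questions remain open. One is whether almost sure consistency can be achieved on $\mathscr P_c$. The other concerns the additive models proposed in [18]. A superposition of processes with different subspaces may have no invariance at all, and Theorem 1 then does not apply.
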